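\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Claim}{Claim}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\begin{document}
\title{Unbounded but Polylogarithmic Gains from Nonlinear Alignment in Fully Connected Interference Channels over a Fixed Odd Prime Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user linear interference channel over a fixed field $\F_p$, where $p$ is an odd prime, the gains are constant and nonzero, and there is no feedback. On every such channel, linear codes have a sum rate of at most one symbol per channel use. We show that the largest gain available to nonlinear codes is unbounded, but only polylogarithmic, in $K$. First, we construct channels with gains $\pm1$ on which the quasi linear codes of Shirani and Pradhan achieve a sum rate $\Omega(\log K)$. Over $\F_3$, this order is optimal among quasi linear inputs whose symbols are no sparser than $1/K$. Second, we prove that no code of any kind, on any of these channels, has a sum rate above $O_p(\log^2K)$. The converse rests on the entropic polynomial Freiman--Ruzsa theorem. A factor of $\log K$ remains between the two bounds.
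\end{abstract}

\section{Introduction}

An encoder in an interference channel (IC) has two tasks. Its signal must stand out at its own receiver, and it must blend into the other interfering signals everywhere else. Over a prime field these tasks conflict for linear codes. A subspace is unchanged by a nonzero scalar, so linear codebooks that are aligned at one receiver are aligned at every receiver that hears them. Shirani and Pradhan \cite{SP} identified this trade-off between communication and cooperation. They introduced quasi linear codes (QLCs), for which different linear combinations of the same codebooks have different sizes, and gave a three-user example in which QLCs improve on the coset codes of \cite{PSP}. This raises the question of how much of the trade-off can be removed by giving up linearity.

A natural measure is the growth of the sum capacity with the number of users $K$. With suitably time-varying gains, alignment gives each user half of its interference-free rate, so the growth is linear \cite{CJ,NGJV}. With constant gains in a prime field, linear alignment collapses, as observed by Krishnamurthy and Jafar \cite{KJ}. Nonlinear constructions are known for integer gains \cite{EO,JV,WSV}, but carrying them over to a finite field requires the field to be large enough that sums do not wrap around. On the converse side, sumset inequalities improve the $K/2$ bound by a constant factor for rational Gaussian channels \cite{EO,WSV}. For fully connected channels over a fixed prime field, we know of no published inner bound that grows with $K$ and no published outer bound that is sublinear in $K$.

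Let $C^*_p(K)$ be the largest sum capacity of a fully connected $K$-user IC with constant gains over $\F_p$, in $p$-ary symbols per channel use. We prove that for every odd prime $p$ and every $K\ge2$,
\begin{equation}\label{eq:main}
\frac{1}{800}\log_2K\ \le\ C^*_p(K)\ \le\ C_p\ln^2K ,
\end{equation}
where $C_p$ depends only on $p$. Linear codes achieve exactly $1$. Thus QLCs can beat linear codes by an unbounded factor, already over $\F_3$, while no code comes near $K/2$ for large $K$. We do not determine the exact order of $C_p^*(K)$.

The inner bound uses the sign of a gain as a label. If the inputs are sparse, the sign of a received symbol tells the decoder which of two groups of users sent it. Each receiver has its own grouping, so all receivers extract different information from the same channel uses. We iterate this effect along a tree of users.

For the outer bound we show that any independent inputs determine one subspace which the interference at every receiver nearly fills, and outside of which the inputs have little entropy. The deep ingredient is the theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}. We also borrow their $p\times p$ array argument and the entropic Balog--Szemer\'edi--Gowers inequality \cite{Tao,GGMT1}. The closest earlier structural results are those of Cohen and Zakharov \cite{CZ} and Park \cite{Park}, who use a subspace of $\F_2^n$ to account for the entropy lost in a sum. Our Lemma \ref{lem:defect}(a) is of the same kind, and its proof follows the smoothing versus non-smoothing dichotomy of Bateman and Katz \cite{BK}. Here we need odd characteristic, and we need to control the approach to uniformity to within a $1/K$ fraction of the dimension.

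Section \ref{sec:not} sets up the problem. Section \ref{sec:trade} illustrates the trade-off with two examples. Section \ref{sec:code} gives the code construction, Section \ref{sec:outer} gives the outer bound, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Statement and Notation}\label{sec:not}

Throughout, $p$ is an odd prime. Entropies, rates and $\log$ are in base $p$, and $\beta=\log2$ is one bit. We write $[1,m]=\{1,\dots,m\}$. The letter $G$ denotes a finite-dimensional vector space over $\F_p$, and $Z_V$ is a random variable uniform on the subspace $V$.

\begin{Definition}
A fully connected $K$-user IC over $\F_p$ has inputs $X_j\in\F_p$ and outputs $Y_i=\sum_{j=1}^K\alpha_{ij}X_j$, where all $\alpha_{ij}$ are nonzero, constant and known to all terminals. The messages are independent and uniform. Encoder $i$ sees only message $i$, and decoder $i$ must recover it with vanishing average error probability. The supremum of the achievable sum rates is $C_\Sigma(\ba)$, and $C^*_p(K)=\max_{\ba}C_\Sigma(\ba)$.
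\end{Definition}

Fano's inequality and random coding give the standard formula \cite{Ahl}
\begin{equation}\label{eq:multi}
C_\Sigma(\ba)=\sup\ \frac1n\sum_{i=1}^KI(\mathbf X_i;\mathbf Y_i),
\end{equation}
where the supremum is over all $n$ and all independent $\mathbf X_1,\dots,\mathbf X_K\in\F_p^n$. We call the quantity inside the supremum the sum rate of the inputs.

\begin{Definition}
The inputs are \emph{quasi linear} if $\mathbf X_j=\mathbf U_j\mathbf G_j+\mathbf b_j$, where the matrix $\mathbf G_j$ and the vector $\mathbf b_j$ are fixed and the symbols of $\mathbf U_j$ are independent. They are \emph{linear} if these symbols are uniform. Restricting $\mathbf U_j$ to typical sequences gives the QLCs of \cite{SP}.
\end{Definition}

The converse uses random variables with side information.

\begin{Definition}
A \emph{source} on $G$ is a $G$-valued random variable together with finite-valued side information. Every entropy and mutual information is conditioned on the side information of the sources that appear in it. Different sources, and copies of one source, are independent unless stated otherwise. We identify sources that differ by a relabeling of the side information or by a shift that is a function of it.
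\end{Definition}

For a source $A$, we write $A'$ for an independent copy, $A^{+k}$ for the sum of $k$ independent copies, and $(A\mid T)$ for $A$ with $T$ appended to its side information. For a subspace $W$, the \emph{quotient} $A/W$ is the source $A\bmod W$ on $G/W$. The \emph{restriction} $A|_W$ is $(A\mid A\bmod W)$, shifted to be a source on $W$. Define
\[
D(A)=\dim G-H(A),\qquad \phi(A,X)=H(A+X)-H(A)=I(X;A+X).
\]
Both $H$ and $D$ split into the contributions of $A/W$ and $A|_W$. Also $D(A|_W)=\phi(A,Z_W)$.

The quantity $\phi(A,X)$ does not increase if $X$ receives more side information. By data processing, it does not increase if an independent source is added to $A$. This is the Kaimanovich--Vershik inequality \cite{KV}. It implies that $k\mapsto H(X^{+k})$ is concave and that
\begin{equation}\label{eq:sub}
\phi(A,X+Z)\le\phi(A,X)+\phi(A,Z),\qquad \phi(A,Z)\le\phi(A,X)+\phi(X,Z).
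\end{equation}

\section{The Alignment Trade-off with Many Users}\label{sec:trade}

\subsection{Example 1: Linear Inputs}

The following known fact (see \cite{KJ} for the same argument) is the trade-off in its strongest form.

\begin{Lemma}
On a fully connected IC over $\F_p$, the largest sum rate of linear inputs is $1$.
\end{Lemma}
\begin{IEEEproof}
Let $\mathbf X_j$ be uniform on a coset of $V_j$. Since $\alpha_{ij}V_j=V_j$,
\[
I(\mathbf X_i;\mathbf Y_i)=\dim\sum_jV_j-\dim\sum_{j\ne i}V_j\le\dim\sum_{j\le i}V_j-\dim\sum_{j<i}V_j .
\]
The right sides sum to at most $n$. A single active user attains $n$.
\end{IEEEproof}

\subsection{Example 2: A Sign as a Label}

Suppose that a receiver hears one group of sparse users with gain $-1$ and another with gain $+1$. If the total activity is $\rho$, it can separate the groups unless two users are active at once. This has probability of order $\rho^2$.

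\begin{Lemma}\label{lem:label}
Let $U$ and $\tilde U$ be independent Poisson variables with total mean $\rho\le2^{-16}$, and let $S=\tilde U-U\bmod p$. Then $H(S)\le36\cdot2^{-16}\beta$ and $H(U|S)\le\rho^{3/2}\beta$.
\end{Lemma}
\begin{IEEEproof}
By comparison with the geometric law, a nonnegative integer variable with mean at most $\mu$ has entropy at most $\mu\log(e+e/\mu)$. Applied to $U$ and $\tilde U$, this gives the first bound.

Put $N=U+\tilde U$. Let $M=0$ if $N\le1$, and $M=U+1$ otherwise. Since $0,1,-1$ are distinct in $\F_p$, the pair $(S,M)$ determines $U$. Moreover $\E M\le\frac32\E[N(N-1)]=\frac32\rho^2$. Hence $H(U|S)\le H(M)\le3\rho^2(1+\log_2(1/\rho))\beta\le\rho^{3/2}\beta$.
\end{IEEEproof}

The residual uncertainty is much smaller than $\rho$. It can therefore be removed by a few parity checks shared among many such groups, after which the process can be repeated on smaller groups.

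\section{A Layered Code Construction}\label{sec:code}

\begin{thm}\label{thm:inner}
For every odd prime $p$ and every $K\ge2$, there is a $K$-user IC over $\F_p$ with all gains in $\{1,-1\}$ on which quasi linear inputs achieve every sum rate below $\frac1{800}\log_2K$.
\end{thm}
\begin{IEEEproof}
Put $a_0=16$ and, for $t\ge1$, $b_t=\lfloor a_{t-1}/4\rfloor$ and $a_t=a_{t-1}+b_t$. Let $\rho_t=2^{-a_t}$, $q_t=2^{b_t}$ and $r_t=2^{a_t+b_t}$. The $b_t$ increase strictly from $b_1=4$, and
\begin{equation}\label{eq:par}
\rho_{t-1}=q_t\rho_t,\qquad r_t\rho_t=q_t,\qquad r_t\rho_{t-1}^{3/2}\le1,\qquad \sum_t 1/q_t\le 1/8 .
\end{equation}

\textbf{Channel:} Fix $T\ge1$. The users are the strings $(x_1,\ell_1,\dots,x_T,\ell_T)$ with $x_t\in[1,q_t]$ and $\ell_t\in[1,r_t]$. With $\Pi=r_1\cdots r_T$, their number is $K_T=\Pi\rho_0/\rho_T$. Set $\alpha_{ii}=1$. For $i\ne j$, find the first entry in which the strings $i$ and $j$ differ. Set $\alpha_{ij}=1$ if it is an $x$-entry and $\alpha_{ij}=-1$ if it is an $\ell$-entry.

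\textbf{Encoding:} The vector $\mathbf U_j$ consists of $m$ independent Poisson symbols of mean $\rho_T$, reduced modulo $p$. Time is divided into slots.
\begin{itemize}
\item Layer $0$ has one slot of length $\lceil39\rho_0\beta m\rceil$ for each $\bl=(\ell_1,\dots,\ell_T)$. In it, each user $j$ with these $\ell$-entries sends $\mathbf U_j\mathbf G_0$.
\item Layer $t\in[1,T]$ has one slot of length $\lceil2\beta m\rceil$ for each value of $(x_1,\dots,x_t)$ and $(\ell_s)_{s\ne t}$. In it, each user $j$ with these entries sends $\mathbf U_j\mathbf G_{t,\ell_t}$, where $\ell_t$ is that user's own entry.
\end{itemize}
All other users send zero. The matrices $\mathbf G_0$ and $\mathbf G_{t,\ell}$ are drawn independently and uniformly. By \eqref{eq:par}, layer $t\ge1$ has $\Pi q_1\cdots q_t/r_t=\Pi\rho_0/q_t$ slots. So the total length is $n\le40\,\Pi\rho_0\beta m$ for large $m$.

\textbf{Decoding:} Fix the receiver $i=(x_1^*,\ell_1^*,\dots,x_T^*,\ell_T^*)$. Let $\mathbf S_t(\bl)=\sum_j\alpha_{ij}\mathbf U_j$, summed over the users with $\ell$-entries $\bl$ and with $x_s=x_s^*$ for all $s\le t$. These users have total Poisson mean $\rho_t$ per symbol. At stage $t=0,\dots,T$, the receiver recovers $\mathbf S_t(\bl)$ for every $\bl$ with $\ell_s=\ell_s^*$ for all $s<t$.

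Each stage uses linear source coding with side information \cite{KM,Csi}. If an i.i.d.\ block has conditional entropy $h$ per symbol, there are $p^{m(h+o(1))}$ conditionally typical candidates. Under a uniform matrix with $m'$ columns, a wrong candidate has the same image as the true block with probability $p^{-m'}$. So decoding succeeds with probability tending to one when $m'/m$ exceeds $h$ by a fixed margin.

At stage $0$ the receiver observes $\mathbf S_0(\bl)\mathbf G_0$. By Lemma \ref{lem:label} the entropy per symbol is at most $36\rho_0\beta$, so it recovers $\mathbf S_0(\bl)$.

At stage $t\ge1$, set $\ell_s=\ell_s^*$ for $s<t$, fix any $\ell_s$ for $s>t$, and let $\ell_t$ vary. In the slot indexed by these entries and $(x_1^*,\dots,x_t^*)$, the receiver observes
\[
\sum_{\ell_t=1}^{r_t}\mathbf S_t(\bl)\,\mathbf G_{t,\ell_t}.
\]
This is the image of the $r_t$ unknown vectors under one uniform matrix. The corresponding vectors $\mathbf S_{t-1}(\bl)$ are already known.

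The users in $\mathbf S_{t-1}(\bl)$ agree with $i$ in their first $2(t-1)$ entries. Suppose $\ell_t\ne\ell_t^*$. Then those with $x_t\ne x_t^*$ have gain $+1$. Those with $x_t=x_t^*$ have gain $-1$ and make up $\mathbf S_t(\bl)$. By Lemma \ref{lem:label}, the entropy of $\mathbf S_t(\bl)$ given $\mathbf S_{t-1}(\bl)$ is at most $\rho_{t-1}^{3/2}\beta$ per symbol. For the one value $\ell_t=\ell_t^*$ we use the bound $36\rho_0\beta$. The total is at most $(r_t\rho_{t-1}^{3/2}+36\rho_0)\beta<2\beta$, so all $r_t$ vectors are recovered.

After stage $T$ the receiver knows $\mathbf S_T(\bl^*)=\mathbf U_i$. The number of decoding steps does not depend on $m$. Hence the matrices can be fixed so that all receivers succeed with probability tending to one as $m\to\infty$.

\textbf{Rate:} A symbol of $\mathbf U_i$ equals $1$ with probability between $\rho_T/2$ and $\rho_T$, so its entropy is at least $\frac12\rho_Ta_T\beta$. By Fano's inequality, the sum rate is asymptotically at least
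\[
\frac{K_T\cdot\frac12\rho_Ta_T\beta}{40\,\Pi\rho_0\beta}=\frac{a_T}{80}.
\]
Since $a_t\le6b_t$, we have $\log_2K_T=\sum_{t\le T}(a_t+2b_t)\le8a_T$. If $K_T\le K<K_{T+1}$, then $\log_2K\le8a_{T+1}\le10a_T$, and we keep the extra users silent. If $K<K_1=2^{28}$, one active user suffices.
\end{IEEEproof}

Unbounded gains are not confined to specially designed channels.

\begin{Corollary}
Fix an odd prime $p$ and draw the gains independently and uniformly from $\F_p\setminus\{0\}$. With probability tending to one as $K\to\infty$, we have $C_\Sigma(\ba)\ge c\ln\ln K$, where $c>0$ is absolute.
\end{Corollary}
\begin{IEEEproof}
Form $\lfloor K/k\rfloor$ disjoint groups of $k=\lfloor\sqrt{(\log K)/2}\rfloor$ users. The groups independently realize the $k$-user channel of Theorem \ref{thm:inner}, each with probability at least $p^{-k^2}\ge K^{-1/2}$. With probability tending to one, some group does. Keep all other users silent.
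\end{IEEEproof}

Call $1-\max_uP(U=u)$ the \emph{activity} of a symbol $U$. The symbols used above have activity at least $\rho_T/2\ge1/K$. Over $\F_3$, the next lemma shows that an unbounded gain requires sparse symbols, and that Theorem \ref{thm:inner} has the optimal order for this level of sparsity.

\begin{Lemma}\label{lem:ternary}
On any fully connected IC over $\F_3$, quasi linear inputs whose nonconstant symbols all have activity at least $\eta$ have sum rate at most $\log(2e/\eta)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:ternary}.
\end{IEEEproof}

\section{New Outer Bound}\label{sec:outer}

We now allow arbitrary codes. Receivers see different linear combinations of the inputs, but the entropy of a single input modulo a subspace does not depend on its gain. We therefore want to deduce that a sum is nearly uniform from these entropies alone.

\begin{Definition}
A source $B$ on $G$ is \emph{$\epsilon$-dense} if $D(B/W)\le\epsilon\dim(G/W)$ for every subspace $W$.
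\end{Definition}

\begin{Lemma}\label{lem:growth}
Let $\epsilon,\sigma\in(0,1]$, and let the source $X$ satisfy $H(X/W)\ge\sigma\dim(G/W)$ for every subspace $W$. Then $X^{+m}$ is $\epsilon$-dense for some $m\le C\sigma^{-1}\ln(2/\sigma)$, where $C$ depends only on $p$ and $\epsilon$.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:growth}.
\end{IEEEproof}

\begin{Lemma}\label{lem:contract}
There are $\epsilon,c>0$, depending only on $p$, such that $\phi(A,B)\ge cD(A)$ for every source $A$ and every $\epsilon$-dense source $B$ on the same space.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:contract}.
\end{IEEEproof}

By \eqref{eq:sub}, $\phi(A,X^{+m})\le m\phi(A,X)$. So there is $c_p\in(0,\frac12]$ such that, for $X$ as in Lemma \ref{lem:growth} and every source $A$,
\begin{equation}\label{eq:sdpi}
\phi(A,X)\ge\frac{c_p\,\sigma}{\ln(2/\sigma)}\,D(A).
\end{equation}
The constant does not depend on $\dim G$. This matters because $\dim G$ will grow with the blocklength.

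\begin{thm}\label{thm:outer}
For every odd prime $p$, every $K\ge2$ and every fully connected $K$-user IC over $\F_p$,
\[
C_\Sigma(\ba)\le2+c_p^{-1}\ln(2K)\ln K .
\]
\end{thm}
\begin{IEEEproof}
Take independent inputs in $\F_p^n$ and put $\lambda=1+c_p^{-1}\ln(2K)\ln K\ge2$. Choose a subspace $V$ minimizing
\[
\lambda\dim V+\sum_jH(\mathbf X_j/V).
\]
Comparing $V$ with $\F_p^n$, and with each subspace $W\subseteq V$, gives
\begin{equation}\label{eq:V}
\sum_jH(\mathbf X_j/V)\le\lambda n,\qquad \sum_jH\big((\mathbf X_j|_V)/W\big)\ge\lambda\dim(V/W).
\end{equation}

Fix a receiver $i$ and let $A_j=\alpha_{ij}\mathbf X_j|_V$, a source on $V$. We claim that
\begin{equation}\label{eq:fill}
D\Big(\sum_{j\ne i}A_j\Big)\le n/K .
\end{equation}
This is trivial if $V=0$. Otherwise, a nonzero scalar preserves every subspace, so \eqref{eq:V} gives $\sum_{j\ne i}H(A_j/W)\ge(\lambda-1)\dim(V/W)$. Let $X$ be $A_j$ for a uniformly random $j\ne i$, with $j$ included in the side information. Then $X$ satisfies the hypothesis of Lemma \ref{lem:growth} with $\sigma=(\lambda-1)/(K-1)\ge1/K$. Taking $W=0$ shows that $\sigma\le1$. By \eqref{eq:sdpi},
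\begin{equation}\label{eq:mlsi}
\sum_{j\ne i}\phi(A,A_j)\ge D(A)\ln K\qquad\text{for every source $A$ on $V$.}
\end{equation}

Let the random set $J$ contain each $j\ne i$ independently with probability $\theta$. Write $A_J=\sum_{j\in J}A_j$ and $F(\theta)=\E_JD(A_J)$. Differentiating this polynomial in $\theta$ and using data processing,
\[
-F'(\theta)=\E_J\sum_{j\ne i}\phi(A_{J\setminus\{j\}},A_j)\ge\E_J\sum_{j\ne i}\phi(A_J,A_j')\ge F(\theta)\ln K ,
\]
where the last step is \eqref{eq:mlsi}. Since $F(0)=\dim V\le n$, we get $F(1)\le n/K$, which is \eqref{eq:fill}.

Now reveal every $\mathbf X_j\bmod V$ to receiver $i$. This gives
\[
I(\mathbf X_i;\mathbf Y_i)\le H(\mathbf X_i/V)+\phi\Big(\sum_{j\ne i}A_j,\ A_i\Big)\le H(\mathbf X_i/V)+\frac nK .
\]
Summing over $i$ and using \eqref{eq:V} bounds the sum rate by $\lambda+1$. The theorem follows from \eqref{eq:multi}.
\end{IEEEproof}

Theorems \ref{thm:inner} and \ref{thm:outer} together prove \eqref{eq:main}.

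\begin{Remark}
Suppose that each output also has memoryless additive noise, independent of the inputs and of entropy at most $\gamma<1$. The outer bound still holds by data processing. If all encoders pass their inputs through one good linear code of rate just below $1-\gamma$, each receiver can recover its noiseless output. So the inner bounds still hold up to a factor $1-\gamma$.
\end{Remark}

\begin{Remark}
The assumptions on the field are needed. Over $\F_2$ all receivers see the same signal, and the sum capacity is $1$. Over $\F_{p^2}$, with cross gains $1$ and direct gains outside $\F_p$, inputs from $\F_p$ give a sum rate linear in $K$.
\end{Remark}

\section{Conclusion}\label{sec:con}

For fully connected channels with constant gains over a fixed odd prime field, the largest gain of nonlinear over linear coding was shown to lie between constant multiples of $\log K$ and $\log^2K$. Layered QLCs give the inner bound, and the outer bound holds for all codes. Nonlinearity therefore eases the trade-off between communication and cooperation by an unbounded factor, yet the average rate per user still decays like $1/K$ up to logarithms. The exact order of $C^*_p(K)$ remains open.

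\appendices

\section{Proof of Lemma \ref{lem:ternary}}\label{app:ternary}

Ignoring the known shifts, write $\mathbf X_j=\sum_lU_{jl}\mathbf g_{jl}$, where $U_{jl}$ has activity $\eta_{jl}\ge\eta$. Any two translates of the law of $\pm U_{jl}$ on $\F_3$ are within total variation distance $1-\eta_{jl}$. We use two known facts \cite{PW}. If all output laws of a channel are within total variation distance $1-\theta$ of each other, then the erasure channel with erasure probability $\theta$ is less noisy than that channel. Also, the less noisy order is preserved by products of channels.

Mark each index $(j,l)$ independently with probability $\eta_{jl}$. For a set $\mathsf S$ of indices, let $W_{\mathsf S}$ be the span of the marked generators in $\mathsf S$. For any signs and any independent $Z\in\F_3^n$,
\begin{equation}\label{eq:erase}
I\Big(Z;Z+\sum_{\mathsf S}\pm U_{jl}\mathbf g_{jl}\Big)\le\E\,H(Z/W_{\mathsf S}).
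\end{equation}
To see this, write $Z=\bar Z+\sum_{\mathsf S}z_{jl}\mathbf g_{jl}$. Here $\bar Z$ lies in a fixed complement of the span of these generators, and $z$ is uniform among the solutions. The output is a function of $\bar Z$ and the symbols $z_{jl}\pm U_{jl}$. Replacing these noisy symbols by erased versions of $z_{jl}$ can only increase the information about $Z$. Given the erasure pattern, the law of what remains depends only on $Z\bmod W_{\mathsf S}$. This proves \eqref{eq:erase}.

Let $\mathsf S(i,l)$ be the set of indices after $(i,l)$ in lexicographic order. Expand $I(\mathbf U_i;\mathbf Y_i)$ by the chain rule. In the term for $U_{il}$, reveal all symbols before $(i,l)$ and apply \eqref{eq:erase}. This gives
\[
\sum_iI(\mathbf X_i;\mathbf Y_i)\le\sum_{i,l}H(U_{il})\,P(\mathbf g_{il}\notin W_{\mathsf S(i,l)}).
\]
Finally, $H(U_{il})\le\eta_{il}\log(2e/\eta)$. The sum $\sum_{i,l}\eta_{il}P(\mathbf g_{il}\notin W_{\mathsf S(i,l)})$ is the expected rank of the marked generators, which is at most $n$. \hfill\IEEEQED

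\section{Auxiliary Entropy Inequalities}\label{app:aux}

From here on, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$, and on $\epsilon$ when an $\epsilon$-thin source (defined below) is involved.

\subsection{Repeated Observations}

Put $A_1\wedge A_2=(A_1\mid A_1-A_2)$, and let $A^{\wedge k}$ combine $k$ independent copies of $A$ in this way. This is the effective noise when one signal is observed several times:
\begin{equation}\label{eq:looks}
\phi(A_1\wedge\dots\wedge A_k,Z)=I(Z;Z+A_1,\dots,Z+A_k)\le\sum_i\phi(A_i,Z).
\end{equation}
The observations are conditionally independent given $Z$. So $k\mapsto\phi(A^{\wedge k},Z)$, taken to be $0$ at $k=0$, is nondecreasing and concave. Taking $Z=Z_G$, the same holds for $D(A^{\wedge k})$. The operation $\wedge$ is commutative and associative, and it commutes with restriction and with nonzero scalars. The chain rule gives
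\begin{equation}\label{eq:mod}
D(A_1\wedge A_2)+D(A_1-A_2)=D(A_1)+D(A_2).
\end{equation}
The source $A^{\wedge k}-(A')^{\wedge k}$ is $(A-A')^{\wedge k}$ with more side information. Hence, for every subspace $W$,
\begin{equation}\label{eq:degr}
D\big((A-A')^{\wedge k}/W\big)\le D\big((A^{\wedge k}-(A')^{\wedge k})/W\big)\le D(A^{\wedge k}/W).
\end{equation}

\subsection{Dense and Thin Sources}

Call $B$ \emph{$\epsilon$-thin} if $D(B|_V)\ge\epsilon\dim V$ for every subspace $V$. Given any source $B$, let $W$ maximize
\begin{equation}\label{eq:HN}
D(B/W)-\epsilon\dim(G/W).
\end{equation}
Comparison with the subspaces inside $W$ shows that $B|_W$ is $\epsilon$-dense. Comparison with those containing $W$ shows that $B/W$ is $\epsilon$-thin. The maximum is nonnegative. If $B$ is not $\epsilon$-dense, it is positive and $W\ne G$.

Both properties pass to independent products. Indeed, for $W\subseteq G_1\times G_2$, let $W_1$ be its projection to $G_1$ and let $W_2=W\cap G_2$. Then $\dim W=\dim W_1+\dim W_2$, and the chain rule gives $H((B_1,B_2)/W)\ge H(B_1/W_1)+H(B_2/W_2)$. This implies both statements.

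\subsection{Three Nearly Independent Variables}

We use the following result \cite[Theorem 1.3]{GGMT2}. For independent $G$-valued random variables $X,Y$, put $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$. There is an absolute constant $C_0$ and a subspace $V$ such that
\begin{equation}\label{eq:PFR}
d[X;Z_V]\le C_0\,p^3\,d[X;Y].
\end{equation}

For a source $E$, let $E^\sharp$ be the sum of two copies that \emph{share} the side information of $E$ and are conditionally independent given it.

\begin{Lemma}\label{lem:three}
Let $P,Q$ be possibly dependent $G$-valued variables with common side information. Put $E=(P\mid P+Q)$ and $I=I(P;Q)$. Then
\begin{equation}\label{eq:BSG}
H(E^\sharp)\le H(P+Q)+2I .
\end{equation}
If $H(P)=H(Q)=H(P+Q)$, then also $H(E)=H(P)-I$, and
\begin{enumerate}
\item[(a)] $\phi(B,E)\ge\epsilon H(E)-CI$ for every $\epsilon$-thin source $B$;
\item[(b)] $\phi(E,B)\ge\frac12D(E)-CI$ for every $\frac12$-dense source $B$.
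\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Inequality \eqref{eq:BSG} is from \cite{Tao,GGMT1}, and we recall its proof. Let $(\tilde P,\tilde Q)$ be a conditionally independent copy of $(P,Q)$ given $P+Q$ and the side information. The variable $R=P-\tilde Q=\tilde P-Q$ is a function of $(P,\tilde Q)$ and also of $(\tilde P,Q)$. By submodularity,
\[
H(R)+H(P,Q,\tilde P,\tilde Q)\le2H(P)+2H(Q).
\]
The second term on the left is $2H(P,Q)-H(P+Q)$. Since $P+\tilde P=R+(P+Q)$, we have $H(E^\sharp)\le H(R)$, and \eqref{eq:BSG} follows.

If the three entropies agree, then $H(E)=H(P,Q)-H(P+Q)=H(P)-I$. So $H(E^\sharp)-H(E)\le3I$. For each value of the side information of $E$, apply \eqref{eq:PFR} to the conditional laws of $E$ and $-E$. We obtain a subspace $V$ for which
\[
2d[E;Z_V]=H(E/V)+D(E|_V)
\]
has mean at most $CI$. Now fix a value of the side information. In case (a), \eqref{eq:sub} gives
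\[
\epsilon\big(H(E)-H(E/V)\big)\le\epsilon\dim V\le\phi(B,Z_V)\le\phi(B,E)+D(E|_V).
\]
In case (b), reduction modulo $V$ gives
\[
\phi(E,B)\ge H(B/V)-H(E/V)\ge\tfrac12\dim(G/V)-H(E/V),
\]
and $\dim(G/V)\ge D(E)-D(E|_V)$. Averaging proves both claims.
\end{IEEEproof}

\subsection{The Loss in Sums and in Repeated Observations}

\begin{Lemma}\label{lem:defect}
For every source $X$, with maxima taken over $a\in\F_p\setminus\{0\}$:
\begin{enumerate}
\item[(a)] if $B$ is $\epsilon$-thin, then $pH(X)-H(X^{+p})\le C\max_a\phi(B,aX)$;
\item[(b)] if $B$ is $\frac12$-dense, then $pD(X)-D(X^{\wedge p})\le C\max_a\phi(X,aB)$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
We treat both parts together. Let $\Delta(X)$ be the left side and $\psi(X)$ the maximum on the right. For a source on a power of $G$, define $\psi$ using the corresponding product of copies of $B$. From $p$ copies of $X$, form a main part $\cM X$ and a remainder $\cR X$, and measure their size by $\nu$:
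\[
\begin{array}{llll}
\text{(a)}&\nu=H,&\cM X=X^{+p},&\cR X=\big((X_1,\dots,X_p)\mid X_1+\dots+X_p\big)\ \text{ on }G^p;\\[2pt]
\text{(b)}&\nu=D,&\cM X=X^{\wedge p},&\cR X=(X_2-X_1,\dots,X_p-X_1)\ \text{ on }G^{p-1}.
\end{array}
\]
In both cases the chain rule, monotonicity of $\phi$, \eqref{eq:sub} and \eqref{eq:looks} give
\begin{equation}\label{eq:cons}
\nu(\cM X)+\nu(\cR X)=p\,\nu(X),\qquad \Delta(X)=\nu(\cR X),\qquad \psi(\cM X),\,\psi(\cR X)\le p\,\psi(X).
\end{equation}
Put $J=\nu(\cR\cM X)-\nu(\cM\cR X)=\Delta(\cM X)+\Delta(\cR X)-p\Delta(X)$. We first prove
\begin{equation}\label{eq:end}
c\,\Delta(X)\le J+\psi(X).
\end{equation}

Let $f(k)$ be $H(X^{+k})$ in case (a) and $D(X^{\wedge k})$ in case (b). Its increments $\delta_k=f(k+1)-f(k)$ are nonincreasing, so
\begin{equation}\label{eq:conc}
2f(p)-f(2p)\ge\delta_0-\delta_p\ge\Delta(X)/p .
\end{equation}
Let $\mathbf X=(X_{ab})_{a,b\in\F_p}$ be an array of copies of $X$, with rows indexed by $a$. Its law is invariant under invertible linear changes of the index $(a,b)$.

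\emph{Case (a).} Let $S=\sum X_{ab}$, $P=\sum aX_{ab}$ and $Q=\sum bX_{ab}$. By symmetry, $P$, $Q$ and $P+Q$ have the same entropy given $S$. The vector of column sums has entropy $\nu(\cR\cM X)$ given $S$, and entropy $\nu(\cM\cR X)$ given the row sums. So $J$ is the mutual information between the row sums and the column sums given $S$. In particular, $I(P;Q|S)\le J$.

Write $R_a$ for the sum of row $a$. Conditioning on $R_0+R_1,R_2,\dots,R_{p-1}$ shows that
\[
H(P|S)\ge H(R_1|R_0+R_1)=2f(p)-f(2p).
\]
Thus $E=(P\mid S,P+Q)$ has $H(E)\ge\Delta(X)/p-J$. Also $\phi(B,E)\le\phi(B,P)\le p^2\psi(X)$. Lemma \ref{lem:three}(a), with $S$ included in the side information, gives \eqref{eq:end}.

\emph{Case (b).} For a space $\cF$ of functions $u:\F_p^2\to\F_p$, let $\cF\otimes G$ be the span of the arrays $(u(a,b)z)_{a,b}$ with $u\in\cF$ and $z\in G$. Put $e(\cF)=D(\mathbf X|_{\cF\otimes G})$. Then
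\[
e(\cF+\cF')-e(\cF)=\phi(\mathbf X+Z_{\cF\otimes G},\,Z_{\cF'\otimes G}),
\]
which is nonincreasing in $\cF$. Hence $e(\cF)+e(\cF')-e(\cF+\cF')$ is nondecreasing in each argument.

Let $\cF_1$ be the functions of $a$ alone and $\cF_2$ the functions of $b$ alone. We write $e(1,a)$ for the value of $e$ on the span of $1$ and $a$, and similarly for other spans. We have
\[
e(\cF_1)-e(1)=pf(p)-f(p^2)=\nu(\cR\cM X),\qquad e(\cF_1+\cF_2)-e(\cF_2)=\nu(\cM\cR X).
\]
For the second identity, note that adding $Z_{\cF_2\otimes G}$ leaves only the differences within each column. These are $p$ observations of one uniform signal in $G^{p-1}$, through independent copies of $\cR X$. Subtracting the identities and using monotonicity,
\begin{equation}\label{eq:J}
e(1,a)+e(1,b)-e(1,a,b)-e(1)\le J .
\end{equation}

Write the restriction of $\mathbf X$ to the affine arrays as $E_0+aE_1+bE_2$. Subtracting $e(1,b)$, $e(1,a)$, $e(1,a+b)$ and $e(1)$ from $e(1,a,b)$ gives $D(E_1)$, $D(E_2)$, $D(E_2-E_1)$ and $D(E_1,E_2)$, respectively. By symmetry the first three are equal. So $P=E_1$, $Q=E_2-E_1$ and $P+Q$ have equal entropies, and \eqref{eq:J} says that $I(P;Q)=I(E_1;E_2)\le J$.

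Let $E=(E_1\mid E_2)$. For any independent source $Z$,
\[
\phi(E,Z)=I\big(Z;\,(Z_G+aZ+X_{ab})_{a,b}\big),
\]
where the same $Z_G$ is added to every entry. Taking $Z=B$ and revealing $Z_G$ gives $\phi(E,B)\le p^2\psi(X)$. Taking $Z$ uniform and using only rows $0$ and $1$ gives $D(E)\ge D(\cM X-\cM X')=2f(p)-f(2p)$. Now \eqref{eq:conc} and Lemma \ref{lem:three}(b) give \eqref{eq:end}.

\emph{Iteration.} In both cases, \eqref{eq:end} says that for every source on every power of $G$,
\begin{equation}\label{eq:rec}
(p+c)\Delta(X)\le\Delta(\cM X)+\Delta(\cR X)+\psi(X).
\end{equation}
Fix this $c$ and apply \eqref{eq:rec} recursively to depth $t$. By \eqref{eq:cons}, the $2^t$ resulting sources have total size $p^t\nu(X)$, and $\Delta\le p\nu$. Hence
\[
(p+c)^t\Delta(X)\le p^{t+1}\nu(X)+C_t\,\psi(X),
\]
where $C_t$ depends only on $p$, $c$ and $t$. A large fixed $t$ gives $\Delta(X)\le\frac c2\nu(X)+C\psi(X)$. Apply this bound to $\cR X$, whose size is $\Delta(X)$, and substitute into \eqref{eq:rec}:
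\[
(p+c/2)\Delta(X)\le\Delta(\cM X)+C\psi(X).
\]
Finally, iterate this inequality along $X,\cM X,\cM^2X,\dots$. We have $\Delta(\cM^tX)\le p\dim G$ and $\psi(\cM^tX)\le p^t\psi(X)$. So the remainder tends to zero, and the other terms are bounded by a convergent geometric series. This gives $\Delta(X)\le C\psi(X)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Suppose that $B=X^{+p^{T+1}}$ is not $\epsilon$-dense. By \eqref{eq:HN}, it is $\epsilon$-thin on some nonzero quotient. Pass to this quotient, of dimension $n\ge1$. We still have $H(X)\ge\sigma n$.

Write $B=B_1+\dots+B_p$, where the $B_l$ are copies of $X^{+p^T}$. For $a\in[1,p-1]$,
\[
B+aX=\sum_{l\le a}(B_l+X)+\sum_{l>a}B_l .
\]
By data processing, \eqref{eq:looks} and concavity, $\phi(B,aX)\le a\,\phi(B_1,X)\le p\cdot np^{-T}$. Apply Lemma \ref{lem:defect}(a) to each $X^{+p^t}$ and use \eqref{eq:sub}:
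\[
\sigma n\le H(X)=\sum_{t=0}^{T-1}\frac{pH(X^{+p^t})-H(X^{+p^{t+1}})}{p^{t+1}}+\frac{H(X^{+p^T})}{p^T}\le\frac{(CT+1)\,n}{p^T}.
\]
Therefore $X^{+p^{T+1}}$ is $\epsilon$-dense whenever $(CT+1)p^{-T}<\sigma$. The least such $T$ satisfies $p^{T+1}\le C\sigma^{-1}\ln(2/\sigma)$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:contract}}\label{app:contract}

Call a source $N$ \emph{invariant} if $aN$ has the same law as $N$ for every $a\ne0$, up to our identifications. Invariance is preserved by differences, by $\wedge$ and by restriction.

\begin{Claim}\label{cl:one}
Let $s\ge1$ be an integer and $k=2^{2s^2}$. If $N$ is invariant and $N^{\wedge k}$ is $\frac12$-dense, then $D(N-N')\le CD(N)/s$.
\end{Claim}
\begin{IEEEproof}
Put $N_t=N^{\wedge2^t}$, $F_t=N_t-N_t'$ and $x_t=2^{-t}D(F_t)$. By \eqref{eq:mod} the sum of the $x_t$ telescopes, and $\sum_tx_t\le2D(N)$. So there is $T\in[s^2,2s^2]$ with $x_T\le2D(N)/s^2$.

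Fix $t<T$ and let $B=F_t^{\wedge2^{T-t}}$. Since $N^{\wedge k}$ is $N_T$ with more side information, $N_T$ is $\frac12$-dense. By \eqref{eq:degr}, $B$ is $\frac12$-dense and $D(B)\le D(F_T)$. Invariance, \eqref{eq:mod} and concavity give, for every $a\ne0$,
\[
\phi(F_t,aB)=\phi(F_t,-B)=D(F_t\wedge B)-D(B)\le2^{t-T}D(B)\le2^tx_T .
\]
By Lemma \ref{lem:defect}(b),
\[
2D(F_t)-D(F_t^{\wedge2})\le pD(F_t)-D(F_t^{\wedge p})\le C2^tx_T .
\]
Also $D(F_t^{\wedge2})\le D(F_{t+1})$ by \eqref{eq:degr}. Hence $x_t\le x_{t+1}+Cx_T$, and so $x_0\le x_t+Csx_T$ for all $t<s$. Averaging over these $t$ gives $x_0\le CD(N)/s$.
\end{IEEEproof}

The next claim says that the non-uniformity of a sum is already visible in a small quotient of one summand.

\begin{Claim}\label{cl:two}
For every $\delta>0$ there is $\kappa=\kappa(p,\delta)\ge1$ with the following property. Every $G$-valued random variable $L$ admits a subspace $W$ such that
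\[
\dim(G/W)\le\kappa D(L),\qquad D(L+L')\le D(L/W)+\delta D(L).
\]
\end{Claim}
\begin{IEEEproof}
For copies $L_1,\dots,L_{p-1}$ of $L$, let $N=L_1\wedge2L_2\wedge\dots\wedge(p-1)L_{p-1}$. This source is invariant, and $D(N)\le pD(L)$. Take $s$ and $k$ as in Claim \ref{cl:one}, and let $W$ maximize \eqref{eq:HN} for the source $N^{\wedge k}$ with $\epsilon=\frac12$. Then
\[
\dim(G/W)\le2D(N^{\wedge k})\le2kpD(L),
\]
and $(N|_W)^{\wedge k}=N^{\wedge k}|_W$ is $\frac12$-dense.

The source $N|_W$ is obtained from $L|_W$ by adding side information, and likewise from $-L|_W$. By Claim \ref{cl:one},
\[
D\big((L+L')|_W\big)\le D(L|_W+L'|_W)\le D(N|_W-N'|_W)\le CpD(L)/s .
\]
Add to this the inequality $D((L+L')/W)\le D(L/W)$, and choose $s\ge Cp/\delta$.
\end{IEEEproof}

Now let $A$ be any source and let $B$ be $\epsilon$-dense. Put $f(k)=D(A^{\wedge k})$ and $g(k)=\phi(A^{\wedge k},B)$. We must show that $g(1)\ge cf(1)$.

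\begin{Claim}\label{cl:three}
For $\delta,\kappa$ as in Claim \ref{cl:two} and every $k\ge1$,
\[
4f(k)-5f(2k)+2f(3k)\le\big[g(k)+g(2k)-g(3k)\big]+(\delta+\epsilon\kappa)\big[f(k)+f(2k)-f(3k)\big].
\]
\end{Claim}
\begin{IEEEproof}
Let $A_1,A_2,A_3$ be copies of $A^{\wedge k}$. Put $P=A_1-A_3$, $Q=A_3-A_2$ and
\[
L=(P\mid P+Q)=(A_1\wedge A_2)-A_3 .
\]
By \eqref{eq:mod}, $D(P)=D(Q)=D(P+Q)=2f(k)-f(2k)$ and $D(L)=f(k)+f(2k)-f(3k)$. By Lemma \ref{lem:three}, $I(P;Q)=D(L)-D(P)$, and \eqref{eq:BSG} becomes
\[
D(L^\sharp)\ge3D(P)-2D(L)=4f(k)-5f(2k)+2f(3k).
\]
Apply Claim \ref{cl:two} for each value of the side information of $L$. We obtain a subspace $W$, depending on that side information, with
\[
\E\dim(G/W)\le\kappa D(L),\qquad D(L^\sharp)\le D(L/W)+\delta D(L).
\]

Let $Y=B+(A_1\wedge A_2)$ and $\tilde Y=B+A_3$. They are conditionally independent given $B$, so $I(Y;\tilde Y)=g(k)+g(2k)-g(3k)$. Their difference is $L$, and $W$ is independent of $B$ and its side information. Reducing modulo $W$,
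\[
I(Y;\tilde Y)\ge H(Y/W)-H(L/W)\ge H(B/W)-H(L/W)\ge D(L/W)-\epsilon\kappa D(L).
\]
Combining the last three displays proves the claim.
\end{IEEEproof}

It remains to sum Claim \ref{cl:three} over $k$. The functions $f$ and $g$ are bounded, nondecreasing and concave, and they vanish at $0$. Any such function $u$ on the nonnegative integers has the form $u(k)=\sum_{s\ge1}w_s\min(k,s)$, with $w_s\ge0$ and $\sum_sw_s=u(1)$. We show that, for an absolute constant $k_0$,
\begin{equation}\label{eq:sums}
\sum_{k\ge k_0}\frac{u(k)+u(2k)-u(3k)}{k^2}\le6u(1),\qquad
\sum_{k\ge k_0}\frac{4u(k)-5u(2k)+2u(3k)}{k^2}\ge\frac{u(1)}{k_0}.
\end{equation}
By linearity it suffices to take $u(k)=\min(k,s)$. The first numerator vanishes for $k\le s/3$ and is at most $s$ otherwise, which gives the first bound.

The second numerator is $s\,\vartheta(k/s)$, where $\vartheta(x)$ equals $0$, $2-6x$, $4x-3$ and $1$ on the intervals $[0,\frac13]$, $[\frac13,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively. The sum over all $k\ge1$ is a Riemann sum, and as $s\to\infty$ it converges to
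\[
\int_0^\infty\frac{\vartheta(x)}{x^2}\,dx=10\ln2-6\ln3>\frac13 .
\]
Choose $k_0\ge3$ so that this full sum is at least $\frac13$ for all $s\ge k_0$. Note that $\vartheta\le0$ on $[0,\frac34]$ and $\vartheta\ge0$ beyond. If $k_0\le3s/4$, then dropping the terms $k<k_0$ can only increase the sum, so it stays at least $\frac13$. Otherwise all terms with $k\ge k_0$ are nonnegative, and those with $k\ge\max(s,k_0)$ contribute at least $s/\max(s,k_0)\ge1/k_0$. This proves \eqref{eq:sums}.

Claim \ref{cl:three} and \eqref{eq:sums} give
\[
f(1)/k_0\le6g(1)+6(\delta+\epsilon\kappa)f(1).
\]
Take $\delta=1/(24k_0)$ and $\epsilon=\delta/\kappa$. Then $\phi(A,B)=g(1)\ge D(A)/(12k_0)$. \hfill\IEEEQED

\end{document}
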